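# Near-perfect gradient synchronization for band-pass functional data: tail probabilities and bandwidth thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient synchronization measures how much of the time two random curves rise and fall together. We ask how likely it is to be within $\epsilon$ of its maximum for band-pass signals, and what the signals look like when it is. The signals are trigonometric polynomials with frequencies $a,\dots,b$ and a nondegenerate joint law, such as any nonsingular Gaussian law. The band is fixed and $\epsilon\to0$.

For two signals the probability has exact order $\epsilon^{2a}$ if $b\ge2a$, and $\epsilon^{2(b-a)+1}\log^{\lfloor(b-a)/2\rfloor}(1/\epsilon)$ if $b<2a$. Given this event, their Pearson correlation tends to one if and only if the band spans less than an octave. For $p\ge3$ signals and even $b-a$, we again find the exact order, and the threshold moves to $(2b-1)/(2a-1)=3-2/p$. Above it, the synchronized signals oscillate as slowly as the band permits. Below it, their turning points lock to the centre frequency of the band. In both cases their Pearson correlations stay away from one.

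**Keywords:** band-pass filter, functional connectivity, functional data analysis, Logan's theorem, Pearson correlation, zero crossings

## 1 Introduction

Simultaneously recorded curves are often compared through a coefficient of association, and a value close to one is taken to mean that they have nearly the same shape. For the temporal Pearson correlation (PC) this reading is correct. Under an isotropic null model, the probability of such a value is the volume of a spherical cap (Fisher, 1915). The null behaviour of PC for nonstationary paths has been studied by Ernst et al. (2017, 2025).

Chen et al. (2024) proposed two measures of a different kind. Gradient synchronization (GS) is the time average of the sign of the product of two derivatives, and gradient synchronization fluctuation (GSF) counts the changes of that sign. They established asymptotic normality for averages over subjects, and related the extreme values of GS to monotone curves. Their functional magnetic resonance imaging (fMRI) signals, however, are band-pass filtered, and such signals cannot be monotone. This raises a question that appears not to have been considered: how likely is near-perfect GS between band-pass signals, and how does it come about?

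The closest earlier work is the theorem of Logan (1977). A signal occupying less than one octave is determined up to a scalar by its zero crossings, provided that it shares no zeros with its Hilbert transform other than simple real ones. This concerns exact agreement and gives no probability for approximate agreement. Stability bounds for the related representation by sine-wave crossings are given by Zeevi et al. (1987). For a single random signal, Nguyen and Zeitouni (2019) proved exponential concentration of the number of zeros, and Feldheim et al. (2023) showed that its large deviations change character at the edges of the spectrum. These results concern the number of zeros, whereas GS depends on their positions in several signals.

We determine the exact order of the upper tail of GS for two signals and every band. Logan's octave turns out to be a sharp threshold for this tail and for whether high GS entails high PC. Below the threshold, the signals that his theorem excludes form a null set. Nevertheless, once the band has three or more frequencies, their neighbourhood carries asymptotically all of the tail and contributes a power of a logarithm. For networks of signals, under a parity condition on the band, the threshold rises from a frequency ratio of two towards three. In that setting GSF identifies the mechanism on each side of the threshold.

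Section 2 describes the model and two competing mechanisms. The results are stated in Section 3 and specialized to fMRI frequency bands in Section 4. Section 5 discusses their scope, and Section S1 contains the proofs.

## 2 Gradient synchronization for band-pass signals

### 2.1 From gradient synchronization to a rare event

We rescale the time domain to $[0,2\pi]$ and identify its endpoints. Fix integers $1\le a<b$ and put
$$n=b-a,\qquad m=\lfloor n/2\rfloor,\qquad \omega=(a+b)/2 .$$
Let $\mathcal B$ be the span of $\cos kt$ and $\sin kt$ for $a\le k\le b$, with the Euclidean norm of the coefficients. It has dimension $2n+2$. Let $\mathbb S$ be its unit sphere and $\nu$ the uniform law on $\mathbb S$. We consider $p\ge2$ random curves satisfying the following assumptions.

**(A1)** Each $X_j$ is a constant plus a nonzero element of $\mathcal B$.

**(A2)** The normalized gradients $U_j=X_j'/\|X_j'\|$ have a joint density with respect to $\nu^p$ that is bounded away from zero and infinity.

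Assumption (A1) describes the output of an ideal Fourier band-pass filter. Assumption (A2) does not require independence or stationarity. It holds whenever the Fourier coefficients in the band are jointly Gaussian with nonsingular covariance, since such a density lies between multiples of two isotropic Gaussian densities.

Following Chen et al. (2024), the GS of $X_j$ and $X_k$ is
$$R_{jk}=\frac1{2\pi}\int_0^{2\pi}\operatorname{sign}\{X_j'(t)X_k'(t)\}\,dt,$$
and the GSF $Z_{jk}$ is the number of sign changes of the integrand. Almost surely all zeros of the gradients are simple and distinct, so $Z_{jk}$ is the total number of turning points of the two curves.

**Definition 1** Near-perfect synchronization is the event $\mathcal E_\epsilon=\{R_{jk}\ge1-\epsilon\text{ for all }j<k\}$. We write $\mathbb P_\epsilon=\mathbb P(\,\cdot\mid\mathcal E_\epsilon)$.

We write $f\lesssim g$ if $f\le Cg$ for a constant $C$, and $f\asymp g$ if also $g\lesssim f$. Differentiation is an invertible linear map of $\mathcal B$, so
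$$1-\mathrm{PC}_{jk}\asymp\|U_j-U_k\|^2.\tag{1}$$
For centred bivariate normal variables, a sign correlation of $1-\epsilon$ corresponds to a correlation of $\cos(\pi\epsilon/2)$. The natural benchmark for $\mathbb P(\mathcal E_\epsilon)$ is therefore
$$\mathbb P\{\mathrm{PC}_{jk}\ge\cos(\pi\epsilon/2)\text{ for all }j<k\}\asymp\epsilon^{(p-1)(2n+1)},\tag{2}$$
which follows from (1) and (A2).

### 2.2 Two ways to synchronize

Curves can synchronize without having the same shape. By the Sturm–Hurwitz theorem, every nonzero element of $\mathcal B$ changes sign at least $2a$ times (see Eremenko & Novikov, 2004), and exactly $2a$ changes occur with positive probability. Aligning so few turning points across $p$ curves suggests a probability of order $\epsilon^{2a(p-1)}$.

Alternatively, if $n$ is even, the gradients may be close to $G_j(t)\cos(\omega t+\phi)$, with a common phase $\phi$ and unrelated positive envelopes $G_j$. This imposes $n+1$ constraints on each curve and leaves $\phi$ free, suggesting order $\epsilon^{p(n+1)-1}$. Comparing the two exponents leads to the following definition.

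**Definition 2** The band is *wide*, *critical* or *narrow* for $p$ signals according as $(2b-1)/(2a-1)$ is greater than, equal to or less than $3-2/p$. Equivalently, $(p-1)(2a-n-1)$ is less than, equal to or greater than $n$.

For $p=2$, wide means $b\ge2a$, narrow means $b<2a$, and no band is critical. As an example, the band $\{2,3,4\}$ is wide for two signals, critical for three, and narrow for four or more.

## 3 Asymptotic properties

In Theorems 1–3, the band, the number of signals and their law are fixed, and $\epsilon\to0$.

**Theorem 1** Assume (A1) and (A2), and let $p=2$.

(a) If $b\ge2a$, then $\mathbb P(R_{12}\ge1-\epsilon)\asymp\epsilon^{2a}$.

(b) If $b<2a$, then $\mathbb P(R_{12}\ge1-\epsilon)\asymp\epsilon^{2n+1}\{\log(1/\epsilon)\}^{m}$.

Once the band reaches an octave, adding higher frequencies no longer changes the exponent. This is in contrast to (2).

**Theorem 2** Assume (A1) and (A2), and let $p\ge3$.

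(a) If the band is wide, then $\mathbb P(\mathcal E_\epsilon)\asymp\epsilon^{2a(p-1)}$.

(b) If the band is narrow or critical and $n$ is even, then $\mathbb P(\mathcal E_\epsilon)\asymp\epsilon^{p(n+1)-1}$.

To describe the synchronized curves, we say that *PC stays away from one* if
$$\lim_{\delta\to0}\limsup_{\epsilon\to0}\mathbb P_\epsilon\Big(\max_{j<k}\mathrm{PC}_{jk}>1-\delta\Big)=0 .$$

**Theorem 3** Assume (A1) and (A2).

(a) If the band is wide, then $\mathbb P_\epsilon(Z_{jk}=4a\text{ for all }j<k)\to1$, and PC stays away from one.

(b) If the band is narrow and $p=2$, then $\mathrm{PC}_{12}\to1$ in $\mathbb P_\epsilon$-probability.

(c) If the band is narrow and $n$ is even, then $\mathbb P_\epsilon\{Z_{jk}=2(a+b)\text{ for all }j<k\}\to1$. The spacings between consecutive turning points of each curve converge to $2\pi/(a+b)$ in $\mathbb P_\epsilon$-probability. If also $p\ge3$, then PC stays away from one.

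Thus, for even $n$ and $b<2a$, two nearly synchronized curves have nearly the same shape, but this ceases to be true once a third curve is required to synchronize with them.

The last result gives a lower bound that is uniform in the band.

**Theorem 4** Assume (A1), and let all Fourier coefficients of $X_1,\dots,X_p$ in the band be independent standard normal variables. There is an absolute constant $c_0>0$ such that, for $0<\epsilon\le1$,
$$\mathbb P(\mathcal E_\epsilon)\ge(c_0a/b)^{32np}(\epsilon/3)^{2a(p-1)}.$$

In this model with $p=2$, the spherical cap in (2) has probability at most $(\pi\epsilon/2)^{2n+1}$. Lengthening the recording increases $a$ and $b$ in proportion. Hence, for fixed $b/a>2$ and fixed, sufficiently small $\epsilon$, the tail of GS exceeds that of PC by a factor exponential in the recording length.

## 4 Application to fMRI frequency bands

The Gaussian simulation design of Chen et al. (2024, Section 4) satisfies (A1) and (A2) with $a=1$ and $b=45$. Its GS tail has order $\epsilon^2$, against $\epsilon^{89}$ for PC. Given near-perfect synchronization, the GSF equals 4 with probability tending to one, although its reported mean is 130.67.

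For a 600 s recording, an ideal filter with their pass band of 0.01–0.1 Hz gives $a=6$ and $b=60$. This band is wide for every $p$. Under (A2), the GS tail for a pair of regions has order $\epsilon^{12}$, against $\epsilon^{109}$ for PC. Its exponent is set by the lower cut-off alone.

The band 0.04–0.07 Hz, used for phase synchronization by Glerean et al. (2012), gives $a=24$ and $b=42$ for the same recording length. It is narrow for every $p$. The tail has order $\epsilon^{37}\log^9(1/\epsilon)$ for a pair and $\epsilon^{19p-1}$ for $p\ge3$ regions. In both cases the turning points approach those of a pure tone at 0.055 Hz.

## 5 Discussion

Under (A2), the dependence between the curves affects only the constants in the tail of GS. The exponent and the mechanism are determined by the filter and the number of curves.

These are statements about the extreme tail for continuously observed curves. The constants may be very small, and we make no claim about moderate values of GS or about estimates on a fixed time grid. For long recordings with fixed $\epsilon$, we prove only the lower bound of Theorem 4. We also leave open the exact order for narrow or critical bands with $p\ge3$ and odd $n$, and the conditional behaviour for critical bands.

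## S1 Proofs

### S1.1 Preliminaries

By (A2), it suffices to prove Theorems 1–3 when the $U_j$ are independent with law $\nu$. Throughout their proofs $\epsilon$ is small, and constants depend only on $a,b,p$ unless stated otherwise.

Put $D(U,V)=\pi^{-1}|\{UV<0\}|$, so that $R_{jk}=1-D(U_j,U_k)$. Define
$$q_\epsilon(U)=\nu\{V:D(U,V)\le\epsilon\},\qquad q_{\epsilon,\delta}(U)=\nu\{V:D(U,V)\le\epsilon,\ \|V-U\|\le\delta\}.$$
Conditioning on $U_1$ gives
$$\mathbb P(\mathcal E_\epsilon,\,U_1\in\mathcal A)\le\int_{\mathcal A}q_\epsilon^{p-1}d\nu,\qquad \mathbb P(\mathcal E_\epsilon,\,\|U_1-U_2\|\le\delta)\le\int q_{\epsilon,\delta}\,q_\epsilon^{p-2}d\nu,\tag{S1}$$
with equality when $p=2$. By symmetry, we only need to study $U_1$ and the pair $(U_1,U_2)$.

The $\nu$-measure of a set is proportional to the volume of its cone in the unit ball. Hence a linear map $E$ with singular values $s_j$ satisfies
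$$\nu\{V:\|EV\|\le\epsilon\}\lesssim\prod_j\min(1,\epsilon/s_j).\tag{S2}$$
Likewise, for fixed independent linear forms $f_j$, the constraints $|f_j(V)|\le\epsilon_j$ have probability $O(\prod\epsilon_j)$.

Let $\mathcal C_d=\{e^{-idt/2}Q(e^{it}):\deg Q\le d\}$, with the norm of $L^2(dt/2\pi)$. Its real-valued members form the space $\mathcal F_d$ of real binary forms of degree $d$ in $\cos(t/2)$ and $\sin(t/2)$. Interpolation in these spaces at $d+1$ distinct points is unique. It is uniformly bounded when the points are separated by a fixed distance on the circle.

Each $U\in\mathcal B$ has a unique representation
$$U(t)=\operatorname{Re}\{e^{iat}P_U(e^{it})\}=\operatorname{Re}\{e^{i\omega t}F_U(t)\},\qquad \deg P_U\le n,\quad F_U\in\mathcal C_n.$$
Write $[x,y]=\operatorname{Im}(\bar xy)$ and define
$$W_U:\mathcal B\to\mathcal F_{2n},\qquad W_UV=[F_U,F_V].$$
This is the auxiliary function in Logan's (1977) uniqueness argument. We have $W_UU=0$, and
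$$|W_UV(t)|=|F_U(t)|\,|V(t)|\quad\text{whenever }U(t)=0.\tag{S3}$$
For $U\in\mathbb S$, let $\sigma_1\ge\dots\ge\sigma_{2n+1}$ be the singular values of $W_U$, and let $\Lambda=\prod_j\sigma_j$.

### S1.2 Auxiliary results

Call an interval $I$ an *$\epsilon$-crossing* of $U$ if both $I\cap\{U>0\}$ and $I\cap\{U<0\}$ have measure greater than $(4b+1)\pi\epsilon$.

**Lemma 1** (a) Let $U,V\in\mathbb S$ and $D(U,V)\le\epsilon$. Every $\epsilon$-crossing of $U$ contains a zero $t$ of $U$ with $|V(t)|\lesssim\epsilon$.

(b) There is $\delta_0>0$ such that, for small $\epsilon$, every $U\in\mathbb S$ has $2a$ $\epsilon$-crossings at mutual distances at least $\delta_0$.

*Proof.* (a) The zeros of $UV$ cut the interval into at most $4b+1$ cells. Call a cell long if its length exceeds $\pi\epsilon$. On long cells $U$ and $V$ have the same sign, and long cells of both signs exist. Two long cells of opposite signs are therefore separated only by short cells. Both functions vanish in the closed gap between them, which has length at most $4b\pi\epsilon$, and $V'$ is uniformly bounded.

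(b) For a given $U$, choose separated intervals around $2a$ sign changes. For small $\epsilon$, they serve for a neighbourhood of $U$. Now use compactness of $\mathbb S$. ∎

The next lemma is a quantitative form of a familiar duality in rational interpolation (cf. Antoulas & Anderson, 1986).

**Lemma 2** Let $N\le2n+1$, and let $t_1,\dots,t_N$ be $\delta$-separated zeros of $U\in\mathbb S$. The singular values $\tau_1\ge\dots\ge\tau_N$ of $EV=(V(t_k))_{k\le N}$ satisfy $\tau_j\ge c_\delta\sigma_j$. Consequently, if $U$ has $N$ $\epsilon$-crossings at mutual distances at least $\delta$, then
$$q_\epsilon(U)\le C_\delta\prod_{j=1}^N\min(1,\epsilon/\sigma_j).\tag{S4}$$

*Proof.* Constants may depend on $\delta$. The first claim is trivial if $\tau_N$ is bounded below. This is so for $N\le n+1$, by interpolation in $\mathcal C_n$. Suppose then that $d=N-n-2\ge0$ and that $\tau=\tau_N$ is small.

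There is a real unit vector $\lambda$ with $|\sum_k\lambda_kV(t_k)|\le\tau\|V\|$ for all $V$. Multiplying $F_V$ by unimodular constants gives
$$\Big|\sum_k\lambda_ke^{i\omega t_k}F(t_k)\Big|\le\tau\|F\|,\qquad F\in\mathcal C_n.$$
Choose a real unit vector $w$ with $\sum_kw_kF(t_k)=0$ for all $F\in\mathcal F_{N-2}$. Any $N-1$ of these evaluations are independent, so $|w_k|\asymp1$ by compactness. The vectors $(w_kH(t_k))_k$ with $H\in\mathcal C_d$ annihilate the evaluations of $\mathcal C_n$, and by dimension they form the whole annihilator. Since evaluation is uniformly injective on $\mathcal C_n$, some $H\in\mathcal C_d$ satisfies
$$\lambda_ke^{i\omega t_k}=w_kH(t_k)+O(\tau).$$
Thus $F_*=i\bar H$ has $\|F_*\|\asymp1$ and $\operatorname{Re}\{e^{i\omega t_k}F_*(t_k)\}=O(\tau)$.

The function $[F_*,F_V]$ lies in $\mathcal F_{N-2}$, and its value at $t_k$ is $O(\tau\|V\|+|V(t_k)|)$. Its norm is therefore $O(\tau\|V\|+\|EV\|)$. In particular, $\|[F_*,F_U]\|\lesssim\tau$. We now use the identity
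$$[F_U,F_V]F_*=[F_*,F_V]F_U-[F_*,F_U]F_V.$$
Products of nonzero elements of our finite-dimensional spaces are nonzero, so $\|fg\|\asymp\|f\|\|g\|$. It follows that $\|W_UV\|\lesssim\tau\|V\|+\|EV\|$. The minimax principle gives $\sigma_j\lesssim\tau+\tau_j\le2\tau_j$.

Finally, (S4) follows from Lemma 1(a), (S2), and a union bound over at most $(2b)^N$ choices of zeros. ∎

Write $P_U(z)=|c|e^{i\psi}\prod_{j=1}^n(z-z_j)$, with the roots in random order. Let $S$ be the uniform law on the Riemann sphere, and put
$$\chi(z,w)=\frac{|z-w|}{\sqrt{(1+|z|^2)(1+|w|^2)}},\qquad z^*=1/\bar z,\qquad\chi_{jk}=\chi(z_j,z_k^*)=\chi_{kj}.$$
For $z\sim S$ and fixed $w$, both $\chi(z,w)^2$ and $\chi(z,z^*)$ are uniform on $[0,1]$. The root density below is classical (Hammersley, 1956). The use of Cauchy's determinant is familiar from the two-component Coulomb gas (Cornu & Jancovici, 1987).

**Lemma 3** We have
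$$d\nu\asymp\prod_{j<k}\chi(z_j,z_k)^2\,dS^n\,d\psi,\qquad\Lambda\asymp\prod_{j,k}\chi_{jk},\tag{S5}$$
and, summing over the permutations $\alpha$ of $\{1,\dots,n\}$,
$$\Lambda^{-1}d\nu\lesssim\sum_\alpha\prod_j\chi_{j\alpha(j)}^{-1}\,dS^n\,d\psi.\tag{S6}$$
If all factors are restricted to $\chi_{j\alpha(j)}\ge x$, then, as $x\to0$, a cycle of length one or two has integral $O(\log(1/x))$, and a longer cycle has integral $O(1)$. Moreover, $\int\Lambda^{-s}d\nu<\infty$ for $s<1$.

*Proof.* The map from $(c,z_1,\dots,z_n)$ to the coefficients has real Jacobian $|c|^{2n}\prod_{j<k}|z_j-z_k|^2$. Integrating out $|c|$ under an isotropic Gaussian law leaves the factor $\|\prod(z-z_j)\|^{-2n-2}$. Since $\|\prod(z-z_j)\|\asymp\prod(1+|z_j|^2)^{1/2}$, the first relation follows.

Write $F_U=A+iB$. The map $W_U$ is $(A_1,B_1)\mapsto AB_1-BA_1$ on pairs of binary forms. In monomial bases, its signed maximal minors form a kernel vector, which is generically a multiple of $(A,B)$. Deleting the column of the leading coefficient of $B_1$ leaves, up to sign, the leading coefficient of $B$ times the Sylvester determinant. The multiple is thus $\pm\operatorname{Res}(A,B)$. The Cauchy–Binet formula gives
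$$\Lambda\asymp|\operatorname{Res}(A,B)|\asymp|\operatorname{Res}(F_U,\bar F_U)|\asymp|c|^{2n}\prod_{j,k}|1-z_j\bar z_k|.$$
On $\mathbb S$ we have $|c|=\|\prod(z-z_j)\|^{-1}$, which completes (S5). Cauchy's identity
$$\frac{\prod_{j<k}|z_j-z_k|^2}{\prod_{j,k}(1-z_j\bar z_k)}=\det\Big(\frac1{1-z_j\bar z_k}\Big)$$
then gives (S6).

The bounds for cycles of length one and two follow from the uniform laws noted above. For a cycle of length $l\ge3$ with edge factors $f_e$, the arithmetic–geometric mean inequality gives
$$\prod_ef_e\le l^{-1}\sum_e\prod_{e'\ne e}f_{e'}^{\,l/(l-1)}.$$
Each term is a product along a path, and is integrable because $l/(l-1)<2$.

Finally, $\Lambda\ge x$ implies $\chi_{jk}\gtrsim x$ for all $j,k$. Hence $\nu(x\le\Lambda<2x)\lesssim x\log^n(1/x)$ for small $x$, and summing dyadically proves the last claim. ∎

A singular value decomposition of the pair $(A,B)$ gives
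$$F_U=e^{i\phi}\big(\sqrt{1-r^2}\,G+irH\big),\qquad0\le r\le2^{-1/2},\tag{S7}$$
with $G,H$ orthonormal in $\mathcal F_n$. By invariance of $\nu$, we may generate $U$ from independent $r$, $\phi$ and $(G,H)$, the last two uniformly distributed. Put $\xi=|\operatorname{Res}(G,H)|$.

**Lemma 4** We have $\sigma_j\asymp1$ for $j\le n+1$, $\sigma_{n+2}\asymp r$ and $\Lambda\asymp r^n\xi$. Also, $\nu(r\le x)\lesssim x^n$, and $\mathbb E\xi^{-s}<\infty$ for $0\le s<1$.

*Proof.* If $F_V=e^{i\phi}(A_1+iB_1)$, then $W_UV=\sqrt{1-r^2}\,GB_1-rHA_1$. The first term has exactly $n+1$ nonzero singular values, all of order one. Thus $\sigma_{n+1}\gtrsim1$ and $\sigma_{n+2}\lesssim r$.

The map $(A_1,B_1)\mapsto GB_1-HA_1$ has rank at least $n+2$. Otherwise multiplication by $H/G$ would preserve $\mathcal C_n$ and have an eigenvector, making $H/G$ constant. Its $(n+2)$th singular value is bounded below by compactness, so $\sigma_{n+2}\gtrsim r$.

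Homogeneity of the resultant gives $\Lambda\asymp r^n\xi$, and Lemma 3 then bounds the negative moments of $\xi$. Lastly, $r\le x$ implies $\|\operatorname{Im}(e^{-i\theta}F_U)\|\lesssim x$ for one of $O(1/x)$ grid values of $\theta$. Each of these events has probability $O(x^{n+1})$. ∎

### S1.3 Proof of Theorem 4

We make each signal imitate a pure tone, a device used by Feldheim et al. (2023, Proposition 1.1), and then apply the pigeonhole principle.

Drop the constant term of a signal $X$ and scale it so that $P=P_X$ has $\mathbb E|P(e^{it})|^2=1$. Put $x=a^2/(4b^2)$. By Bernstein's inequality $\|P'\|_\infty\le n\|P\|_\infty$ on the unit circle, $\|P\|_\infty$ is at most twice the maximum over $8n$ equally spaced points.

Šidák's (1967) inequality states that a centred Gaussian vector lies in a symmetric box with probability at least the product of the marginal probabilities. Applied to the $16n$ real and imaginary parts, it gives $\mathbb P(\|P\|_\infty\le x)\ge(cx)^{16n}$ with $c$ absolute. Translating this symmetric event by the constant polynomial 1 multiplies its probability by at least $e^{-(n+1)}$, by Jensen's inequality. Hence
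$$\vartheta:=\mathbb P(\|P-1\|_\infty\le x)\ge(c_0a/b)^{32n}.$$

On this event, $Q=P+zP'/a$ satisfies $\|Q-1\|_\infty\le a/(4b)$, and
$$X'(t)=-a|Q(e^{it})|\sin\{at+\arg Q(e^{it})\}.$$
Here $|\arg Q|<\pi/2$, and the derivative of $\arg Q(e^{it})$ is at most $a/3$ in modulus. So $X'$ has prescribed signs at the points $(k+\frac12)\pi/a$, with exactly one zero between consecutive points.

Cut each of these $2a$ intervals into $\lceil2/\epsilon\rceil$ equal pieces, and classify $X$ by the pieces containing the zeros of $X'$. There are $M\le(3/\epsilon)^{2a}$ classes, and two signals in one class have GS at least $1-\epsilon$. By convexity, all $p$ signals fall in one class with probability at least $\vartheta^pM^{1-p}$. ∎

### S1.4 Wide bands: proof of Theorems 1(a), 2(a) and 3(a)

The lower bound follows from Theorem 4, since all laws satisfying (A2) are comparable.

A wide band has $2a\le2n$. Put $\ell=\max(2a-n-1,0)$, so that $(p-1)\ell<n$. By Lemma 4 and the ordering of the singular values, $\prod_{j\le2a}\sigma_j\gtrsim\Lambda^{\ell/n}$. Lemma 1(b) and (S4) yield
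$$(q_\epsilon/\epsilon^{2a})^{p-1}\lesssim\Lambda^{-(p-1)\ell/n}.\tag{S8}$$
The right side is integrable by Lemma 3, so (S1) gives the upper bound.

Almost every $U$ has simple zeros and $\Lambda>0$. If it has more than $2a$ zeros, (S4) with $N=2a+1$ and a separation depending on $U$ gives $q_\epsilon(U)/\epsilon^{2a}\to0$. By (S8) and dominated convergence, $U_1$ has exactly $2a$ zeros with $\mathbb P_\epsilon$-probability tending to one.

When $\Lambda>0$, evaluation at any $2a$ distinct zeros of $U$ has rank $2a$, by Lemma 2. Its kernel has dimension at least two, so it contains a unit vector $U^\perp$ orthogonal to $U$. The condition $\|V-U\|\le\delta$ adds the independent constraint $|\langle V,U^\perp\rangle|\le\delta$. Thus $q_{\epsilon,\delta}(U)\le C_U\epsilon^{2a}\delta$. Let $\epsilon\to0$ and then $\delta\to0$ in (S1), using the domination (S8). By (1), PC stays away from one. ∎

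### S1.5 Narrow bands with $p=2$: proof of Theorems 1(b), 3(b) and 3(c)

Put $L=\log(1/\epsilon)$ and $g_\epsilon=\epsilon^{-2n-1}\Lambda q_\epsilon$. Since $2a>2n+1$, Lemma 1, (S3) and interpolation in $\mathcal F_{2n}$ show that
$$D(U,V)\le\epsilon\quad\Longrightarrow\quad\|W_UV\|\lesssim\epsilon.\tag{S9}$$
For every $\epsilon$-crossing $I$ of $U$, we have
$$g_\epsilon(U)\lesssim\min\Big(1,\ \sigma_{2n+1}/\epsilon,\ \sup_I|F_U|\Big).\tag{S10}$$
The first two bounds follow from (S4). For the third, Lemma 1(a) and (S3) give $|W_UV(t)|\lesssim\epsilon\sup_I|F_U|$ at one of at most $2b$ zeros of $U$. Together with (S9), this confines $W_UV$ to a set, star-shaped about zero, of volume $O(\epsilon^{2n+1}\sup_I|F_U|)$. Its preimage in the unit ball has at most $2/\Lambda$ times this volume.

*Step 1: a root near the unit circle.* Fix $|z_j|$ and all other roots. We claim that the average of $g_\epsilon$ over $\theta=\arg z_j$ and $\psi$ is $O(x^{1/4})$, where $x=\max(\chi_{jj},\epsilon)$. We may assume that $x$ is small, so that $|z_j|=1+O(x)$.

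Outside a set of $\theta$ of measure $O(x^{1/4})$, all other roots are at distance at least $x^{1/4}$ from $e^{i\theta}$. For $\sqrt x\le|t-\theta|\le2\sqrt x$, the factorization of $P_U$ then gives
$$e^{iat}P_U(e^{it})=\kappa e^{i\psi}(t-\theta)\{1+O(x^{1/4})\},$$
where the complex number $\kappa\ne0$ depends on neither $t$ nor $\psi$. Outside a set of $\psi$ of measure $O(x^{1/4})$, the real part has constant and opposite signs on the two parts of this range. Since $\sqrt x\ge\sqrt\epsilon$, the interval $|t-\theta|\le2\sqrt x$ is an $\epsilon$-crossing. On it $|F_U|\lesssim\sqrt x$, because $P_U(z_j)=0$. The claim follows from (S10).

*Step 2: upper bound.* Put $K=4n+4$. By Lemma 3 with $s=1/2$, the set where some $\chi_{jk}<\epsilon^K$ has $\nu$-measure $O(\epsilon^{2n+2})$. Hence (S6) gives
$$\int_{\mathcal A}q_\epsilon\,d\nu\lesssim\epsilon^{2n+1}\Big\{\epsilon+\sum_\alpha\mu_\alpha(\mathcal A)\Big\},\qquad d\mu_\alpha=g_\epsilon\prod_j\frac{1\{\chi_{j\alpha(j)}\ge\epsilon^K\}}{\chi_{j\alpha(j)}}\,dS^n\,d\psi.\tag{S11}$$
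If $\alpha$ has fixed points, apply Step 1 to the one with smallest $\chi_{jj}$. Neither this choice nor the product in (S11) depends on the variables being averaged. Since $\max(\chi_{jj},\epsilon)\le\chi_{jj}^{1/K}$, we may replace $g_\epsilon$ by
$$C\prod_{j:\alpha(j)=j}\chi_{jj}^\gamma,\qquad\gamma=1/(4Kn).$$
Every fixed point now has a bounded integral. By Lemma 3, the total mass of $\mu_\alpha$ is $O(L^k)$, where $k\le m$ is the number of cycles of length two. This proves the upper bound.

*Step 3: lower bound.* Choose distinct $w_1,\dots,w_m$ with $0<|w_j|<1$. Let $U_0\in\mathbb S$ correspond to the roots $w_1,w_1^*,\dots,w_m,w_m^*$, together with 0 if $n$ is odd. The identity
$$(e^{it}-w)(e^{it}-w^*)=-\bar w^{-1}e^{it}|e^{it}-w|^2\tag{S12}$$
shows that $U_0$ is a positive function times a sinusoid. In a small neighbourhood of $U_0$, both $|F_U|$ and $|U|+|U'|$ are therefore bounded below. By (S5), in this neighbourhood
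$$d\nu\asymp dS^nd\psi,\qquad\Lambda\asymp\prod_{j\le m}\chi_{2j-1,2j}^2.$$

Restrict further to $\chi_{2j-1,2j}\ge\epsilon^{1/(8n)}$ for $j\le m$, so that $\Lambda\ge\sqrt\epsilon$. The vectors $Y\perp U$ with $\|W_UY\|\le c\epsilon$ form an ellipsoid of volume of order $\epsilon^{2n+1}/\Lambda$ and diameter $O(\sqrt\epsilon)$.

For $V=U+Y$, the ratio $F_V/F_U$ has real part at least $1/2$, and its imaginary part is $W_UY/|F_U|^2=O(c\epsilon)$. Thus $UV<0$ only where $|U|\le Cc\epsilon$, a set of measure $O(c\epsilon)$. For a small fixed $c$, we get $D(U,V)\le\epsilon$. Radial projection onto $\mathbb S$ gives $q_\epsilon(U)\gtrsim\epsilon^{2n+1}/\Lambda$. Integration over each pair of roots contributes a factor of order $L$, which proves Theorem 1(b).

*Step 4: the conditional law.* In (S11), only permutations with $m$ transpositions matter on the scale $L^m$. We relabel so that $\alpha=(1\,2)\cdots(2m-1\ \,2m)$. Let $\mathcal G_\eta$ be the set on which

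- $|z_j|\le1/\eta$ for all $j$;
- $|z_j-z_k|\ge\eta$ for $j\ne k$;
- $\chi_{jk}\ge\eta$ unless $j\neq k$ and $\alpha(j)=k$.

The measure $L^{-1}\chi_{12}^{-2}1\{\chi_{12}\ge\epsilon^K\}dS^2$ converges weakly to a multiple of the law of $(z,z^*)$ with $z\sim S$. If $n$ is odd, the region $\chi_{nn}\le h$ has $\mu_\alpha$-mass $O(h^\gamma L^m)$ by Step 2, and outside it the factor $\chi_{nn}^{-1}$ is bounded. Since $g_\epsilon\lesssim1$, it follows that
$$\lim_{\eta\to0}\limsup_{\epsilon\to0}L^{-m}\mu_\alpha(\mathcal G_\eta^c)=0,\tag{S13}$$
and that each $\chi_{2j-1,2j}$ tends to zero in $L^{-m}\mu_\alpha$-measure.

Suppose $n$ is even. By (S12), the exactly paired configurations in $\mathcal G_\eta$ give a compact set of functions $G\cos(\omega t+\phi)$ with $G>0$. Each has exactly $a+b$ zeros, which are simple and equally spaced. Stability of simple zeros, with (S11) and (S13), proves Theorem 3(c) for $p=2$.

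For Theorem 3(b), let $n$ be arbitrary and let constants depend on $\eta$. We claim that, on $\mathcal G_\eta$,
$$\sigma_{2n+1}\asymp\chi_*:=\min_j\chi_{j\alpha(j)}.$$
Write $P=P_U$, $Q=P_V$ and $P^\#(z)=z^n\overline{P(z^*)}$. Then $2ie^{int}W_UV(t)$ is the polynomial $P^\#Q-PQ^\#$ evaluated at $e^{it}$. The value of this polynomial at $z_j$ is $P^\#(z_j)Q(z_j)$, and $|P^\#(z_j)|\asymp\chi_{j\alpha(j)}$.

The real or the imaginary part of evaluation at $z_j$ is a linear form on $\mathcal F_{2n}$ with norm of order one. This gives $\sigma_{2n+1}\lesssim\chi_*$. Conversely, interpolation at the roots gives $Q=\zeta P+O(\|W_UV\|/\chi_*)$ for some $\zeta\in\mathbb C$. Applying $W_U$ shows that $\operatorname{Im}\zeta$ has the same order as this error. So $\operatorname{dist}(V,\mathbb RU)\lesssim\|W_UV\|/\chi_*$, which proves the claim.

Fix $M$. For small $\epsilon$, on $\mathcal G_\eta\cap\{\sigma_{2n+1}\le M\epsilon\}$ some pair has $\chi_{2j-1,2j}\le CM\epsilon$. By (S10), that pair contributes at most a multiple of $\int_0^{CM\epsilon}(x/\epsilon)x^{-1}dx=CM$ in place of $L$. This set therefore has $\mu_\alpha$-mass $o(L^m)$. By (S11) and (S13), $\sigma_{2n+1}(U_1)/\epsilon\to\infty$ in $\mathbb P_\epsilon$-probability.

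Now (S9) gives $\operatorname{dist}(U_2,\mathbb RU_1)\to0$. The possibility $U_2\approx-U_1$ is excluded because $\int U_1U_2\ge-C\epsilon$ on $\mathcal E_\epsilon$. Theorem 3(b) follows from (1). ∎

### S1.6 Narrow and critical bands with $p\ge3$: proof of Theorems 2(b) and 3(c)

Here $n\ge2$ is even, so $\mathcal F_n$ contains the constants.

*Step 1: lower bound.* For fixed $\theta$, consider those $U\in\mathbb S$ for which $F_U=e^{i\theta}(A+iB)$ with $A\ge1/2$ and $\|B\|\le c\epsilon$. They have measure of order $\epsilon^{n+1}$. If $c$ is small, any two of them satisfy $D\le\epsilon$, and $\arg F_U(0)$ is within $\epsilon/3$ of $\theta$. Taking $\theta=\epsilon,2\epsilon,\dots\le1$ gives $\lfloor1/\epsilon\rfloor$ disjoint sets. Hence $\mathbb P(\mathcal E_\epsilon)\gtrsim\epsilon^{p(n+1)-1}$.

*Step 2: upper bound for narrow bands.* We use the representation (S7). For $1\le\ell\le n$, put
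$$\Pi_\ell=\prod_{j=1}^\ell\min(1,\epsilon/\sigma_{n+1+j}).$$
Lemma 4 gives $\sigma_{n+2}\asymp r$ and $\prod_{j=2}^\ell\sigma_{n+1+j}\gtrsim(r\xi^{1/(n-1)})^{\ell-1}$. Since $\min(1,y)^{p-1}\le y^v$ for $0\le v\le p-1$, we obtain
$$\Pi_\ell^{p-1}\lesssim(\epsilon/r)^{p-1+u}\,\xi^{-u/(n-1)},\qquad0\le u\le(p-1)(\ell-1).\tag{S14}$$
Suppose $(p-1)\ell>n$, and take $u=\min\{(p-1)(\ell-1),\,n-3/2\}$. Then $u/(n-1)<1$ and $p-1+u\ge n+1/2$. Independence of $r$ and $\xi$, Lemma 4 and a dyadic sum give, for $M\ge1$,
$$\mathbb E(\Pi_\ell^{p-1};\,r>M\epsilon)\lesssim M^{-1/2}\epsilon^n,\qquad\mathbb E\,\Pi_\ell^{p-1}\lesssim\epsilon^n.\tag{S15}$$
For $\ell=\min(2a-n-1,n)$, Lemma 1(b) and (S4) give $q_\epsilon\lesssim\epsilon^{n+1}\Pi_\ell$. A narrow band has $(p-1)\ell>n$, so (S1) and (S15) prove the upper bound.

*Step 3: upper bound for critical bands.* Now $(p-1)\ell=n$ and $\ell+1\le n$. We must again show that $\mathbb E(q_\epsilon/\epsilon^{n+1})^{p-1}\lesssim\epsilon^n$. The region $r\le\epsilon$ contributes $O(\epsilon^n)$, so assume $r>\epsilon$.

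Let $\mathcal H$ be the event that $|G|\ge M_0\sqrt r$ at all $a+b$ zeros of $\cos(\omega t+\phi)$, where $M_0$ is a large constant. This event forces $r$ to be small. For each such zero $t_0$, the first term of
$$U=\sqrt{1-r^2}\,G\cos(\omega t+\phi)-rH\sin(\omega t+\phi)$$
dominates on $\sqrt r\le|t-t_0|\le2\sqrt r$, and has opposite signs on the two sides of $t_0$. On $\mathcal H$ there are thus $a+b\ge2a+1$ uniformly separated $\epsilon$-crossings. Hence $q_\epsilon\lesssim\epsilon^{n+1}\Pi_{\ell+1}$, and (S15) applies.

Given $r$, the complement of $\mathcal H$ has probability $O(\sqrt r)$, because each $G(t_0)$ has a bounded density. Apply (S14) with $u=(p-1)(\ell-1)\le n-2$, followed by Hölder's inequality. For some $\gamma'>0$, the complement contributes at most $C\epsilon^n\,\mathbb Er^{\gamma'-n}\lesssim\epsilon^n$. This proves Theorem 2(b).

*Step 4: the conditional law for narrow bands.* By (S1) and Step 1,
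$$\mathbb P_\epsilon(U_1\in\mathcal A)\lesssim\epsilon^{-n}\,\mathbb E\{(q_\epsilon/\epsilon^{n+1})^{p-1};\,\mathcal A\}.$$
The analogous bound holds for $\|U_1-U_2\|\le\delta$, with one factor $q_\epsilon$ replaced by $q_{\epsilon,\delta}$.

By (S15), the region $r>M\epsilon$ contributes $O(M^{-1/2})$. The region $r\le M\epsilon$ has probability $O(M^n\epsilon^n)$ and is independent of $(\phi,G,H)$, while $q_\epsilon/\epsilon^{n+1}$ is uniformly bounded. By bounded convergence, it suffices to study almost every fixed $(\phi,G,H)$, uniformly in $r\le M\epsilon$. Constants below may depend on this triple and on $M$.

Almost surely, $G\cos(\omega t+\phi)$ has only simple zeros. For small $\epsilon$, the zeros of $U$ correspond to them one to one, at distance $O(\epsilon)$. Suppose $D(U,V)\le\epsilon$, and write $F_V=e^{i\phi}(A_1+iB_1)$. Lemma 1(a) gives $B_1=O(\epsilon)$ at the $a+b>n$ zeros of the cosine. Hence $\|B_1\|=O(\epsilon)$.

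If $G$ has a zero $t_0$, the same lemma also gives $A_1(t_0)=O(\epsilon)$. Then $q_\epsilon=O(\epsilon^{n+2})$, so these triples make no limiting contribution. For the remaining triples, $U$ has exactly $a+b$ zeros, with spacings $2\pi/(a+b)+O(\epsilon)$.

Finally, $\|V-U\|\le\delta$ implies $|\langle A_1,H\rangle|\le\delta$, so $q_{\epsilon,\delta}=O(\epsilon^{n+1}\delta)$. Letting $\epsilon\to0$, $\delta\to0$ and $M\to\infty$, in that order, and using (1) completes the proof of Theorem 3(c). ∎
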